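\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{A short stability proof for target point path following\\ with a unicycle type vehicle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Laghrouche, Chitour, Harmouche and Ahmed for a unicycle whose target point must follow a path of bounded curvature under saturated feedback. We add a quadratic term to the classical tracking Lyapunov function, with weights chosen so that the derivative satisfies a simple exact identity. Global asymptotic stability of the error dynamics follows under explicit inequalities on the six gains. These inequalities hold whenever the original conditions do. They also hold for arbitrary positive values of five gains, once the sixth, the approach angle, is small enough.
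\end{abstract}

\section{Introduction}

In camera based guidance, the point that has to stay on a prescribed path often lies at a fixed distance ahead of the vehicle. A local controller for such a target point was obtained by dynamic inversion in \cite{CPT}. Global results for unicycles have been obtained by using the speed of a virtual point on the path as an input \cite{LSP}, and saturated tracking laws are studied in \cite{JLN}.

In \cite{LCHA}, Laghrouche, Chitour, Harmouche and Ahmed proposed a saturated controller for the target point problem, with six gains. Their Theorem~1 states that the error dynamics are globally asymptotically stable (GAS) for all admissible saturation levels $C_1,\beta$, the four other gains being tuned in the proof. That proof first confines the heading error to a strip. It then introduces a Lyapunov function containing the sine integral and an undetermined weight. The derivative is split into two parts, each treated in its own lemma by separating the saturated and linear regimes and testing a determinant. Finally, the five resulting conditions have to be made compatible.

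In \cite{LHC}, the approach was extended to car type vehicles by a longer argument, which involves a Riccati equation and a bootstrap. We know of no simpler proof of the unicycle theorem than the original one.

In this paper, we start from the classical function of Kanayama, Kimura, Miyazaki and Noguchi \cite{KKMN}, made of the squared position error and a multiple of $1-\cos\xi$, where $\xi$ is the heading error. With the right multiple, the lateral error enters its derivative only through a dead zone. One quadratic correction gives that term the right sign and produces a perfect square. The lateral error then requires no condition of its own, and the rest of the estimate is the minimum of one parabola. No special function, undetermined weight or determinant is needed. The function obtained is strict on the strip, as in \cite{LCHA}, and the result covers all the gains allowed there (Remark~\ref{range}). It also allows any longitudinal gain $M>0$, provided the approach angle $\rho$ is small enough.

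The model, the controller and the reduction to a strip are those of \cite{LCHA}. The use of a cross term between the lateral and heading errors also comes from \cite{LCHA,LHC}. It is in the spirit of the nested saturation coordinates of \cite{Teel} and of the construction of strict Lyapunov functions from auxiliary functions \cite{MN}. The sign property of the dead zone that we use is the one behind the generalized sector condition of \cite{GT}. Our contribution is the combination \eqref{V} and the identity \eqref{identity}. No result from these papers is assumed below.

\section{Vehicle model and path following error}

We first recall the setting of \cite{LCHA}. A reference point $(p_r,q_r)$ moves with speed $u$ along a path whose curvature satisfies $|\kappa_r|\le\kappa_{max}$. The vehicle has position $(x,y)$, steering curvature $v$, and an imposed speed $V_x(t)\in[V_{min},V_{max}]$ with $V_{min}>0$:
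\[
(\dot p_r,\dot q_r,\dot\psi_r)=u\,(\cos\psi_r,\sin\psi_r,\kappa_r),\qquad
(\dot x,\dot y,\dot\psi)=V_x\,(\cos\psi,\sin\psi,v).
\]
The target point is $(p,q)=(x+d\cos\psi,\,y+d\sin\psi)$, where $d>0$ and $d\kappa_{max}<1$. It has heading $\theta=\psi+\arctan(dv)$ and speed $v_d=V_x\sqrt{1+d^2v^2}$. The curvature $\omega=\dot\theta/v_d$ of its trajectory is taken as a control, so that $v$ is recovered from
\begin{equation}\label{v}
\dot v=\frac{1+d^2v^2}{d}\,V_x\Big[\sqrt{1+d^2v^2}\;\omega-v\Big].
\end{equation}
The inputs are written $u=v_d(1+u_1)$ and $\omega=\kappa_r(1+u_1)+u_2$, with $|u_1|\le C_1$ and $|u_2|\le\beta$. The admissible saturation levels are
\begin{equation}\label{cond0}
0<C_1\le\frac{1-d\kappa_{max}}{2},\qquad 0<\beta\le\frac{1-d\kappa_{max}}{2d}.
\end{equation}
The next lemma, a form of \cite[Lemma~1]{LCHA}, serves only to justify a change of time.

\begin{lemma}\label{bounded}
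Under \eqref{cond0}, every solution of \eqref{v} remains bounded.
\end{lemma}

\begin{proof}
With $m=d\kappa_{max}$, we have $d|\omega|\le m(1+C_1)+d\beta\le 1-\frac12(1-m)^2<1$. Hence the bracket in \eqref{v} has the sign of $-v$ as soon as $|v|$ exceeds a fixed constant.
\end{proof}

Thus $v_d$ stays between two positive constants, and we may use $\int v_d\,dt$ as the time variable, again denoted by $t$. Let $\xi=\theta-\psi_r$, and let $(y_1,y_2)$ be the vector $(p-p_r,q-q_r)$ rotated by $-\psi_r$. With $\sigma(s)=s/\max(1,|s|)$, the feedback of \cite{LCHA} is
\[
u_1=C_1\sigma(My_1),\qquad
u_2=-\beta\,\sigma\Big(\frac{C_0}{\beta}\big[\xi+\rho\,\sigma(C_2y_2)\big]\Big).
\]
The errors then satisfy
\begin{equation}\label{sys}
\begin{aligned}
\dot y_1&=-u_1+\lambda(t)y_2+\cos\xi-1,\\
\dot y_2&=\sin\xi-\lambda(t)y_1,\\
\dot\xi&=u_2,
\end{aligned}
\end{equation}
where $\lambda=(1+u_1)\kappa_r$. Along any motion, $|\lambda|\le(1+C_1)\kappa_{max}$, and this bound is all we use about $\lambda$.

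\begin{theorem}\label{main}
Let $\Lambda\ge0$ and $C_0,C_1,C_2,M,\beta,\rho>0$. Set
\[
k=\frac1{\rho C_2},\qquad \ell=\frac{3}{4C_0},\qquad K=\rho+\ell\Lambda,
\]
and assume that
\begin{equation}\label{gains}
\rho\le\frac12,\qquad 3\rho C_0\le\beta,\qquad 2\rho K\le C_1,\qquad k>\ell+\frac{K^2}{3C_1M}.
\end{equation}
Then the origin of \eqref{sys} is GAS, uniformly over all measurable $\lambda$ with $|\lambda|\le\Lambda$.

In particular, for all $C_1,\beta$ satisfying \eqref{cond0} and all $C_0,C_2,M>0$, the error dynamics are GAS for every sufficiently small $\rho>0$.
\end{theorem}

\begin{proof}
The last assertion follows from the first with $\Lambda=(1+C_1)\kappa_{max}$: as $\rho\to0$, $K$ stays bounded and $k\to\infty$, so \eqref{gains} holds. To prove the first, write
\[
\phi=\rho\,\sigma(C_2y_2),\qquad \eta=\xi+\phi,\qquad \delta=y_2-k\phi .
\]
The dead zone $\delta$ vanishes when $|C_2y_2|\le1$, and otherwise $\phi=\rho\operatorname{sgn}\delta$. Hence $\delta\phi=\rho|\delta|$ everywhere.

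\medskip
\noindent\emph{The strip.}
The right side of \eqref{sys} vanishes at the origin and is globally Lipschitz in the state, uniformly in $t$ and $\lambda$. Solutions are therefore global. If $|\xi|\ge2\rho$, then $\eta$ has the sign of $\xi$ and $|\eta|\ge\rho$, so $|\xi|$ decreases at a rate of at least $C_0\rho$. The strip $\mathcal E=\{|\xi|\le2\rho\}$ is thus forward invariant and is reached by time $|\xi(0)|/(C_0\rho)$. On $\mathcal E$ we have $C_0|\eta|\le\beta$ and $|\xi|\le1$, whence
\begin{equation}\label{strip}
\dot\xi=-C_0\eta,\qquad \frac34\le\frac{\sin\xi}{\xi}\le1,\qquad 0\le1-\cos\xi\le\rho|\xi|.
\end{equation}

\noindent\emph{The identity.}
Consider
\begin{equation}\label{V}
V=\frac{y_1^2+y_2^2}{2}+\frac{k}{C_0}(1-\cos\xi)+\ell\,\xi\Big(y_2+\frac k2\,\xi\Big).
\end{equation}
Since $2V\ge y_1^2+(y_2+\ell\xi)^2+\ell(k-\ell)\xi^2$ and $k>\ell$, this function is positive definite and proper. Along a solution in $\mathcal E$, its three terms have, for almost every $t$, the derivatives
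\[
y_1(\cos\xi-1-u_1)+y_2\sin\xi,\qquad -k\eta\sin\xi,\qquad
\ell\xi(\sin\xi-\lambda y_1)-\tfrac34\eta\,(y_2+k\xi).
\]
Add them and use $y_2+k\xi=\delta+k\eta$. With $w=\cos\xi-1-\ell\lambda\xi$, this gives
\begin{equation}\label{identity}
\dot V=y_1(w-u_1)+\delta\big(\sin\xi-\tfrac34\eta\big)-(k-\ell)\,\xi\sin\xi-\tfrac34k\eta^2 .
\end{equation}

\noindent\emph{The signs.}
By \eqref{strip}, $|w|\le K|\xi|$ and
\[
\delta\big(\sin\xi-\tfrac34\eta\big)=\delta\big(\sin\xi-\tfrac34\xi\big)-\tfrac34\rho|\delta|
\le\tfrac14|\delta|\,\big(|\xi|-3\rho\big)\le0 .
\]
Therefore $\dot V\le-W$ on $\mathcal E$, where
\[
W=|y_1|\big(|u_1|-K|\xi|\big)+\tfrac34(k-\ell)\xi^2+\tfrac34k\eta^2
\]
is a continuous function of the state alone. Its first term can be negative only if $|u_1|<K|\xi|\le C_1$. In that event $u_1$ is not saturated, and the term equals $C_1My_1^2-K|\xi||y_1|\ge-K^2\xi^2/(4C_1M)$. So, on all of $\mathcal E$,
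\[
W\ge\frac34\Big(k-\ell-\frac{K^2}{3C_1M}\Big)\xi^2+\frac34k\eta^2 .
\]
By \eqref{gains}, $W>0$ unless $\xi=\eta=0$. If $\xi=\eta=0$, then $y_2=0$ and $W=|y_1u_1|$, which vanishes only for $y_1=0$. Thus $W$ is positive definite on $\mathcal E$.

\medskip
The conclusion is now the usual one. The origin is stable because $V$ does not increase in its invariant neighborhood $\mathcal E$. By the first step and Gronwall's inequality, the solutions issued from a given ball enter some set $\mathcal E\cap\{V\le c\}$ within a bounded time. For $0<\varepsilon<c$, the function $W$ has a positive minimum on the compact set $\mathcal E\cap\{\varepsilon\le V\le c\}$. These solutions therefore reach $\{V\le\varepsilon\}$ within a bounded time and stay there. None of the bounds depends on $\lambda$.
\end{proof}

The following remarks are not needed for the proof. They describe the scope of the conditions \eqref{gains}.

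\begin{rem}\label{range}
Every choice of gains allowed in \cite{LCHA} satisfies \eqref{gains} with $\Lambda=(1+C_1)\kappa_{max}$. The first two inequalities of \eqref{gains} are assumed there as well. Let $N$ be the undetermined weight of \cite{LCHA}, and put
\[
n=N-\frac1{C_0}>0,\qquad \widetilde K=\rho+\frac{(3+C_1)\kappa_{max}}{2C_0}.
\]
Conditions (Cond2)--(Cond5) of that paper give
\[
C_1>2\rho(2\widetilde K-\rho),\qquad 2\widetilde K^2<nC_1M,\qquad k>\frac{(n+1/C_0)^2}{4n}.
\]
Since $C_1\le\frac12$ by \eqref{cond0}, we have $\rho\le K\le\widetilde K$. Hence $C_1>2\rho K$, and
\[
k>\frac{(n+1/C_0)^2}{4n}
=\ell+\frac n6+\frac1{4n}\Big[\Big(\frac1{C_0}-\frac n2\Big)^2+\frac{n^2}{12}\Big]
>\ell+\frac{K^2}{3C_1M}.
\]
We have taken (Cond5) as printed. In the arXiv version of \cite{LCHA}, a factor $\frac12$ is lost between equations (31) and (42), and restoring it only makes (Cond5) more restrictive.
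\end{rem}

\begin{rem}
Some restriction on the gains besides \eqref{cond0} is unavoidable. Take a constant curvature $\kappa_r>0$, $\rho\le\frac12$ and $C_1<1-\cos\rho$. By the intermediate value theorem, there is a $y_1$ with $\lambda y_1=-\sin\rho$, where $\lambda=(1+C_1\sigma(My_1))\kappa_r$. Put $\xi=-\rho$ and $y_2=(1-\cos\rho+u_1)/\lambda>0$. Whenever $C_2\ge1/y_2$, this point is a nonzero equilibrium of \eqref{sys}.
\end{rem}

\section{Numerical example}

The simulations of \cite{LCHA} use $d=2$, $\kappa_{max}=0.02$ and
\[
C_0=0.4,\quad C_1=0.7,\quad C_2=1,\quad M=1562,\quad \beta=0.96,\quad \rho=0.2 .
\]
For these values, $\Lambda=0.034$, $k=5$, $\ell=1.875$ and $K=0.26375$. The first three inequalities of \eqref{gains} hold, and the fourth holds for every $M\ge0.011$. The large value of $M$ is therefore not needed for the stability of \eqref{sys}.

These values of $C_1$ and $\beta$ exceed the bounds \eqref{cond0} used in Lemma~\ref{bounded}. If they are lowered to the largest admissible values, $C_1=0.48$ and $\beta=0.24$, then $K=0.2555$ and \eqref{gains} holds for every $M\ge0.015$.

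\section{Conclusion}

For paths of bounded curvature and gains satisfying \eqref{gains}, the stability theorem of \cite{LCHA} follows from the identity \eqref{identity}. Three of its four terms are nonpositive on the invariant strip, and the remaining one is absorbed by completing a square. The conditions \eqref{gains} cover the original range of gains and can always be met by reducing the approach angle alone. We have not examined whether a similar identity shortens the analysis of the car type model in \cite{LHC}.

\end{document}
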